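# Stable Ranks and the Gaussian Limit of Deep Nets: Criterion, Rates and Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiev, Franken, Mukherjee and Arvanitidis [1] introduced random deep networks with Haar singular vectors and prescribed stable ranks, and stated a Gaussian process limit for them. We determine when this limit holds and how fast it is reached, for arbitrary singular values. Under a mild condition on the activation, the limit is Gaussian if and only if $1/r_l-1/m_l\to0$ in every layer, where $r_l$ is the stable rank and $m_l$ is the smaller dimension of the layer. We prove a non-asymptotic total variation bound, matching lower bounds, and a formula for the first correction. We also identify every possible non-Gaussian limit. For ReLU networks of width $N$ with orthogonal outer layers and inner layers drawn as in [1] with stable rank $r$, the distance to the Gaussian law has exact order $r^{-2}+N^{-1}$.

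## 1. Introduction

**Stable ranks and Gaussian processes**

The stable rank $\|W\|_F^2/\|W\|_2^2$ measures the effective size of a weight matrix. To study its role at initialization, [1] draws each layer with Haar singular vectors and with singular values of prescribed stable rank. The main result there, Theorem 4.1, states that wide networks of this kind converge to the usual Gaussian process (GP). It gives no rate and places no condition on the stable ranks. This leaves two questions.

**Question 1:** *Which stable ranks produce a Gaussian limit, and what is the limit for the others?*

For dependent weights, sufficient conditions are known. Huang, Du and Xu [2] treat orthogonal matrices. Nait Saada, Naderi and Tanner [3], the closest work on this question, treat exchangeable "pseudo-iid" matrices after an i.i.d. Gaussian first layer. Their examples include matrices of rank proportional to the width. These results are qualitative and have no converse. Mixtures of GPs arise for a different kind of dependence, through random neuron variances, in [4].

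**Question 2:** *How far from Gaussian is a finite network with given spectra?*

Sharp answers are known for i.i.d. Gaussian weights. The rate $1/N$ was obtained in [5, 6], and in multivariate total variation by Celli and Peccati [7] when the limiting kernels are invertible. Edgeworth expansions appear in [8, 9]. For independent non-Gaussian weights, slower rates are proved in [10, 11, 12]. For square orthogonal layers, finite-width corrections to cumulants are computed perturbatively in [13, 14]. We know of no rate for general spectra, where neither the entries nor the rows of a layer are independent.

**In this work** we answer both questions at fixed depth. Regarding Question 1:

- We give a necessary and sufficient condition in terms of stable ranks alone (Theorem 4.1(iv)). In particular, Theorem 4.1 of [1] needs an additional hypothesis: it fails when an inner stable rank stays bounded.
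- We describe all subsequential limits (Theorem 4.3).

Regarding Question 2:

- We bound the total variation distance for arbitrary spectra, widths and finite input sets, and for any continuous activation of polynomial growth. The kernels may be singular. The dependence on the spectra is optimal, and for ReLU the whole bound is optimal (Theorem 4.1).
- We compute the leading correction to the law of the output (Theorem 4.2).
- We show that, for given stable ranks, the sampler of [1] has the best possible order of convergence, up to terms of order one over the width (Corollary 5.1).

**Methods and some open questions**

Following Gram matrices through the layers and expanding around the limiting kernel is an established method for Gaussian weights [6, 15, 16]. Here each layer is split into two Markov steps. One sees only the spectrum, and the other sees only a Haar frame and the activation. The frame is handled through the classical density of a corner of a Haar matrix [17, 18]. Our use of cosine test functions for lower bounds follows [5].

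We do not track how the constants depend on the depth or on the number of inputs, and we do not treat training. Our expansion is of first order, whereas [8] reaches all orders for Gaussian weights.

## 2. Background

Let $L\ge2$, and let $\varphi:\mathbb R\to\mathbb R$ be continuous with at most polynomial growth. The network with widths $N_0,\dots,N_L$ is
$$\alpha^0(x)=x,\qquad \tilde\alpha^l(x)=N_{l-1}^{-1/2}W^l\alpha^{l-1}(x)+b^l,\qquad \alpha^l=\varphi(\tilde\alpha^l),\qquad f=\tilde\alpha^L .$$
The biases have i.i.d. $\mathcal N(0,\sigma_b^2)$ entries, with $\sigma_b\ge0$. We call $N_1,\dots,N_{L-1}$ the hidden widths. Layers $1$ and $L$ are *outer*, and the others are *inner*.

Fix inputs $x_1,\dots,x_d$, forming the columns of a matrix $X$, and fix $k\le N_L$. We study the $k\times d$ matrix $\mathbf f=(f_i(x_j))_{i\le k,\,j\le d}$.

Fix $c_1,\dots,c_L>0$, and let $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^d$. For $z\in\mathbb R^d$ and positive semidefinite $B$, put
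$$h_l(z)=c_{l+1}\varphi(z)\varphi(z)^\top,\qquad \Psi_l(B)=\mathbb E\,h_l(\xi+\beta\mathbf 1),$$
where $\xi\sim\mathcal N(0,B)$ and $\beta\sim\mathcal N(0,\sigma_b^2)$ are independent. The **limiting kernels** are
$$K^1=c_1X^\top X/N_0,\qquad K^{l+1}=\Psi_l(K^l),\qquad \Sigma^l=K^l+\sigma_b^2\mathbf 1\mathbf 1^\top .$$
This is the recursion of [1], with the factor $1/N_0$ from the first-layer normalization retained. Let $\mathbf g$ be a $k\times d$ matrix with i.i.d. $\mathcal N(0,\Sigma^L)$ rows.

Throughout, $\gamma$ is a standard normal variable, $\Xi$ is a standard Gaussian matrix of the appropriate size, and $|\cdot|$ is the Euclidean or Frobenius norm. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $L,d,k,\varphi,\sigma_b,(c_l)$ and $K^1$. They do not depend on any width or spectrum.

The converse statements involve the function
$$\psi(t)=\mathbb E\,\varphi(\sqrt t\,\gamma)^2,$$
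which is real analytic on $(0,\infty)$. By uniqueness of Laplace transforms, $\psi$ is constant only if $\varphi(x)^2+\varphi(-x)^2$ is constant. If the latter function is nonconstant and nondecreasing on $[0,\infty)$, then
$$\psi'(t)=\tfrac1{2t}\operatorname{Cov}\big(\varphi(\sqrt t\gamma)^2,\gamma^2\big)>0 .$$
This covers ReLU, leaky ReLU, tanh, the sigmoid and GELU.

## 3. Random DNNs with given spectra

Let $m_l=\min(N_l,N_{l-1})$ and $M_l=\max(N_l,N_{l-1})$. A *profile* is a probability vector $p^l=(p^l_1\ge\dots\ge p^l_{m_l})$, possibly random. We set
$$W^l=\sqrt{c_lN_lN_{l-1}}\;U^l\operatorname{diag}\big(\sqrt{p^l}\big)(V^l)^\top ,$$
where the diagonal matrix is $N_l\times N_{l-1}$ and $U^l,V^l$ are Haar orthogonal. All profiles, Haar matrices and biases are independent.

The stable rank of $W^l$ is $r_l=1/p_1^l$, which we take to be deterministic. The spectral norm $s_l$ satisfies $s_l^2r_l=c_lN_lN_{l-1}$, the scaling used in [1]. Define
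$$\theta_l=\frac1{r_l}-\frac1{m_l},\qquad \delta_l=\sum_{a\le m_l}\Big(p^l_a-\frac1{m_l}\Big)^2,$$
$$\delta=\sum_{l=1}^L\delta_l,\qquad \eta=\sum_{l=1}^{L-1}\frac1{N_l},\qquad \varepsilon=\delta+\eta .$$

Two examples will be used. We drop the layer index.

- The **flat profile** of integer rank $r$ has $p_1=\dots=p_r=1/r$. The case $r=m$ is orthogonal initialization.
- The **spherical sampler** is Algorithm 1 of [1]. Here $p$ is the decreasing rearrangement of $(1,y_2^2,\dots,y_m^2)/r$. The vector $y$ is uniform on the part of the sphere of radius $\sqrt{r-1}$ that lies in $[0,1]^{m-1}$.

**Proposition 3.1** (Proof in Section 7). *Every profile satisfies*
$$\theta_l^2\le\delta_l\le\min(\theta_l,\,4m_l^2\theta_l^2).$$
*Flat profiles have $\delta_l=\theta_l$. The spherical sampler has $\mathbb E\delta_l\le\theta_l^2+4/m_l$ for every $r_l\in[1,m_l]$.*

## 4. Large width asymptotics

Our main result is the following. Its bounds hold at finite width, so the hidden widths may grow at unrelated speeds.

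**Theorem 4.1** (GP behavior; proof in Sections 8–10).

1. *(i) For all widths, profiles and inputs,*
$$d_{TV}(\mathbf f,\mathbf g)\le C(\mathbb E\delta+\eta).$$
2. *(ii) If $x_1\neq0$ and $\psi'>0$ on $(0,\infty)$, then*
$$d_{TV}(\mathbf f,\mathbf g)\ge c\,\mathbb E\delta-C\eta .$$
3. *(iii) If $x_1\ne0$, $\varphi$ is the ReLU and $\eta\le c$, then*
$$d_{TV}(\mathbf f,\mathbf g)\asymp\mathbb E\delta+\eta .$$
4. *(iv) Fix $N_0$, $N_L$ and the inputs, with $x_1\neq0$. Suppose that $\psi$ is not constant and that the hidden widths tend to infinity. Then the following are equivalent:*
   - *(a) $1/r_l-1/m_l\to0$ for every $l$;*
   - *(b) $d_{TV}(\mathbf f,\mathbf g)\to0$;*
   - *(c) $f_1(x_1)$ converges in law to some Gaussian variable.*

Condition (a) says that the inner stable ranks diverge, however slowly, and that $r_1\to N_0$ and $r_L\to N_L$. The proof in [1] uses that the normalized sum of fourth powers of the singular values tends to zero. That sum is $\sum_ap_a^2\ge r^{-2}$, so this step is unavailable at bounded stable rank.

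**The first correction.** For a function $F$ of a covariance matrix, and with $\xi,\beta$ as in Section 2, define
$$\mathcal AF(B)=\tfrac12\mathbb E\,D^2F(B)[\xi\xi^\top-B,\ \xi\xi^\top-B],\qquad \mathcal EF(B)=D^2F(B)[B,B],$$
$$\mathcal B_lF(B)=\tfrac12\mathbb E\,D^2F(\Psi_l(B))[\Gamma,\Gamma],\qquad \Gamma=h_l(\xi+\beta\mathbf 1)-\Psi_l(B).$$
At layer $l$, derivatives are taken among symmetric matrices whose range lies in that of $K^l$ (see Section 8.2). Put $w(1)=0$ and $w(\nu)=\nu^2/((\nu-1)(\nu+2))\le1$ for $\nu\ge2$. Finally, set
$$\mathcal D_l=w(m_l)\,\delta_l\Big(\mathcal A-\frac{\mathcal E}{m_l}\Big)-\frac{\mathcal A}{M_l}.$$

**Theorem 4.2** (Expansion in total variation; proof in Section 8). *Let the profiles be deterministic, and let $\chi:\mathbb R^{k\times d}\to[-1,1]$ be Borel. Put $F_L(B)=\mathbb E\chi(\Xi B^{1/2}+b\mathbf 1^\top)$, with an independent $b\sim\mathcal N(0,\sigma_b^2I_k)$, and put $F_l=F_{l+1}\circ\Psi_l$. Then, uniformly in $\chi$,*
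$$\mathbb E\chi(\mathbf f)=\mathbb E\chi(\mathbf g)+\sum_{l=1}^L\mathcal D_lF_l(K^l)+\sum_{l=1}^{L-1}\frac{\mathcal B_lF_{l+1}(K^l)}{N_l}+O(\varepsilon^{3/2}).$$
*Both sums are $O(\varepsilon)$.*

To first order, therefore, a spectrum acts only through the number $\delta_l$. For a square orthogonal layer we get $\mathcal D_l=-\mathcal A/N$, which corresponds to the negative terms in the four-point recursion of [13, 14].

**Non-Gaussian limits.** Pad each profile with zeros. Since $p_a\le1/a$, the nonincreasing nonnegative sequences with sum at most one form a compact subset of $\ell^2$. Hence the next theorem covers all subsequential limits.

**Theorem 4.3** (All limits; proof in Section 10). *Fix $N_0$, $N_L$ and the inputs. Let the hidden widths tend to infinity, and suppose that each $p^l$ converges in law in $\ell^2$ to $\pi^l$. With all ingredients independent, define*
$$R^1_\infty=N_0V\operatorname{diag}(\pi^1)V^\top,\qquad R^L_\infty=N_LU\operatorname{diag}(\pi^L)U^\top,$$
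$$R^l_\infty=I_d+\sum_{a\ge1}\pi^l_a\big(\xi^l_a(\xi^l_a)^\top-I_d\big)\qquad(1<l<L).$$
*Here $V\in O(N_0)$ and $U\in O(N_L)$ are Haar, and $\xi^l_a\sim\mathcal N(0,I_d)$. Set*
$$B^1_\infty=\frac{c_1}{N_0}X^\top R^1_\infty X,\qquad G^{l+1}_\infty=\Psi_l(B^l_\infty),$$
*and $B^l_\infty=(G^l_\infty)^{1/2}R^l_\infty(G^l_\infty)^{1/2}$ for $1<l<L$. Then $\mathbf f$ converges in law to*
$$(R^L_\infty)_{[k]}^{1/2}\;\Xi\;(G^L_\infty)^{1/2}+b\mathbf 1^\top,$$
*where $R_{[k]}$ denotes the upper left $k\times k$ block of $R$.*

## 5. Effects of the stable rank

Combining Theorem 4.1 with Proposition 3.1 gives rates in terms of stable ranks. For the spherical sampler we use $\mathbb E\delta_l\le\theta_l^2+4/m_l$ in the inner layers and $\delta_l\le4m_l^2\theta_l^2$ in the outer ones.

**Corollary 5.1.** *Let $x_1\ne0$ and $\psi'>0$. For all profiles,*
$$c\sum_l\theta_l^2-C\eta\ \le\ d_{TV}(\mathbf f,\mathbf g)\ \le\ C\Big(\sum_l\theta_l+\eta\Big).$$
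*For flat profiles, $d_{TV}(\mathbf f,\mathbf g)+\eta\asymp\sum_l\theta_l+\eta$. For the spherical sampler,*
$$d_{TV}(\mathbf f,\mathbf g)+\eta\asymp\sum_l\theta_l^2+\eta,$$
*with constants that may also depend on $N_0$ and $N_L$. For ReLU and $\eta\le c$, the term $\eta$ on the left of these two relations can be deleted.*

For example, take a ReLU network with $L\ge3$, large hidden width $N$, orthogonal outer layers and inner stable ranks $r$. The distance has order $1/r$ for flat profiles and order $r^{-2}+N^{-1}$ for the spherical sampler. The latter reaches the rate $1/N$ of i.i.d. Gaussian weights exactly when $r\gtrsim\sqrt N$.

**An exact constant.** Let $d=k=1$, $x_1\neq0$ and $\sigma_b=0$, and let the profiles be deterministic. Let $\varphi\not\equiv0$ be positively homogeneous of degree one. Then each $\Psi_l$ is linear, and
$$\mathcal AF_l(K^l)=\mathcal EF_l(K^l)=(K^L)^2F_L''(K^L)=\tfrac14\mathbb E\big[\chi(\sqrt{K^L}\gamma)(\gamma^4-6\gamma^2+3)\big].$$
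Write $\lambda=\operatorname{Var}(\varphi(\gamma)^2)/\psi(1)^2$. Then $\mathcal B_lF_{l+1}(K^l)$ is $\lambda/2$ times the same quantity, and Theorem 4.2 gives
$$d_{TV}(\mathbf f,\mathbf g)=\frac{\mathbb E|\gamma^4-6\gamma^2+3|}8\,\bigg|\sum_{l=1}^L\Big(\frac{m_l\delta_l}{m_l+2}-\frac1{M_l}\Big)+\frac\lambda2\eta\bigg|+O(\varepsilon^{3/2}).$$
For ReLU, $\lambda=5$. For the identity, $\lambda=2$, and the leading term vanishes for widths $(2,N,1)$ and $\delta_1=2/N$. So the term $-C\eta$ in Theorem 4.1(ii) cannot be removed in general.

## 6. Conclusions

Stable ranks decide whether a wide network with Haar singular vectors is Gaussian. The speed of convergence is governed by the finer quantities $\delta_l$, which lie between $\theta_l^2$ and $\theta_l$. The spherical sampler sits essentially at the lower end of this range, and flat low-rank initialization sits at the upper end. The remaining sections contain the proofs.

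## 7. Sampling properties

*Proof of Proposition 3.1.* We drop the index $l$. The first term of $\delta$ is $\theta^2$. Also
$$\delta=\sum_ap_a^2-\frac1m\le p_1-\frac1m=\theta,$$
with equality for flat profiles. The numbers $p_a-1/m$ are at most $\theta$ and sum to zero. Their absolute values therefore sum to at most $2m\theta$, which gives $\delta\le4m^2\theta^2$.

For the spherical sampler we claim that
$$\mathbb E\sum_{a\ge2}y_a^4\le\frac{3(r-1)^2}{m+1}.\tag{1}$$
This is immediate if $m\le2$ or $r\in\{1,m\}$. Otherwise, condition on $y_4,\dots,y_m$ and write $(y_2,y_3)=\varrho(\cos\vartheta,\sin\vartheta)$. Then $\varrho$ is fixed, and $\vartheta$ is uniform on a subinterval of $[0,\pi/2]$ centered at $\pi/4$.

The function $\sin^22\vartheta$ decreases away from $\pi/4$ and has mean $1/2$ on $[0,\pi/2]$. Its mean on the subinterval is therefore at least $1/2$. Hence $\mathbb Ey_2^2y_3^2\ge\frac18\mathbb E(y_2^2+y_3^2)^2$, that is, $\mathbb Ey_2^2y_3^2\ge\frac13\mathbb Ey_2^4$. By exchangeability,
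$$(r-1)^2=(m-1)\mathbb Ey_2^4+(m-1)(m-2)\mathbb Ey_2^2y_3^2\ge\tfrac{m+1}3(m-1)\mathbb Ey_2^4,$$
which is (1). Finally,
$$\mathbb E\delta\le\frac1{r^2}+\frac3{m+1}-\frac1m\le\theta^2+\frac4m.\qquad\square$$

## 8. Large width asymptotics: expansion and upper bound

In Sections 8 and 9 the profiles are deterministic unless stated otherwise. We may assume that all hidden widths exceed a large constant. Otherwise $\eta\ge c$, and Theorem 4.2, Theorem 4.1(i)–(ii) and inequality (16) below hold after enlarging $C$.

### 8.1. Two facts about Haar matrices

**Lemma 8.1.** *Let $p\in\mathbb R^\nu$ be a probability vector, and let $t=|p|^2-1/\nu$. Let $R=\nu V\operatorname{diag}(p)V^\top$, with $V$ Haar in $O(\nu)$. Then $\mathbb ER=I$, and for symmetric $A$,*
$$\mathbb E\big(\operatorname{tr}A(R-I)\big)^2=2w(\nu)\,t\,\Big(\operatorname{tr}A^2-\frac{(\operatorname{tr}A)^2}\nu\Big).\tag{2}$$
*For a unit vector $e$,*
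$$\operatorname{Var}(e^\top Re)=\frac{2\nu t}{\nu+2},\qquad\mathbb E(e^\top Re-1)^4\le60t^2,\qquad \mathbb E(e^\top Re)^j\le\mathbb E\gamma^{2j}\quad(j\in\mathbb N).$$
*In particular, $\mathbb E|R_{[q]}-I|^4\le C_qt^2$.*

*Proof.* The case $\nu=1$ is trivial, so let $\nu\ge2$. Let $g$ be standard Gaussian in $\mathbb R^\nu$ and let $v=g/|g|$, which is independent of $|g|$. The variable $e^\top Re-1$ has the law of $\nu\sum_a(p_a-1/\nu)v_a^2$, which is centered. Multiplying by $|g|^2/\nu$ gives
$$S=\sum_a(p_a-1/\nu)(g_a^2-1).$$
Here $\mathbb ES^2=2t$ and $\mathbb ES^4=12t^2+48\sum_a(p_a-1/\nu)^4\le60t^2$.

We have $\mathbb E(|g|^2/\nu)^2=(\nu+2)/\nu$ and $\mathbb E(|g|^2/\nu)^j\ge1$. This gives the variance and the fourth moment bound, and also $\mathbb E(\nu v_1^2)^j\le\mathbb E\gamma^{2j}$. The bound on $\mathbb E(e^\top Re)^j$ follows by Jensen's inequality, and the bound on $R_{[q]}$ follows by polarization.

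The left side of (2) is a quadratic form in $A$ that is invariant under orthogonal conjugation. It is therefore a linear combination of $\operatorname{tr}A^2$ and $(\operatorname{tr}A)^2$. Its values at $A=I$ and $A=ee^\top$ determine the two coefficients. $\square$

**Lemma 8.2.** *Fix $j,q,s$, put $a=j+q+1$, and let $n\ge2a$. Let $T$ be $\sqrt n$ times the $j\times q$ corner of a Haar matrix in $O(n)$. Put*
$$P(x)=\tfrac14\big(\operatorname{tr}[(x^\top x)^2]-2a|x|^2+ajq\big).$$
*Uniformly over Borel $u$ with $|u(x)|\le(1+|x|)^s$,*
$$\mathbb Eu(T)=\mathbb Eu(\Xi)-\tfrac1n\mathbb E[u(\Xi)P(\Xi)]+O_{j,q,s}(n^{-2}).\tag{3}$$
*Moreover, if $\bar u(B)=\mathbb Eu(\Xi B^{1/2})$ and $B$ is positive definite, then*
$$\mathbb E[u(\Xi B^{1/2})P(\Xi)]=\mathcal A\bar u(B).\tag{4}$$

*Proof.* For $n\ge j+q$, the density of $T$ is proportional to
$$g_n(x)=\det(I-x^\top x/n)^{(n-a)/2}\,\mathbf 1\{x^\top x<nI\};$$
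see [17, Chapter 7] or [18]. Since $g_n(x)\le e^{-|x|^2/4}$, the region $|x|>n^{1/8}$ contributes $O(n^{-2})$ to all the integrals concerned. On its complement, expanding the logarithm gives
$$g_n(x)=e^{-|x|^2/2}\Big(1-\frac{P_0(x)}n+O\Big(\frac{(1+|x|)^8}{n^2}\Big)\Big),\qquad P_0(x)=\tfrac14\operatorname{tr}[(x^\top x)^2]-\tfrac a2|x|^2 .$$
As $\mathbb EP_0(\Xi)=-ajq/4$, normalizing the density replaces $P_0$ by $P$. This proves (3).

For (4), replacing $u$ by $u(\,\cdot\,B^{1/2})$ reduces the claim to $B=I$. Let $\phi_B(x)$ be the density of $\Xi B^{1/2}$, and let $S=x^\top x$. At $B=I$, the first two derivatives of $\log\phi_B$ in a direction $Y$ are
$$\tfrac12\operatorname{tr}Y(S-jI)\qquad\text{and}\qquad\tfrac j2\operatorname{tr}Y^2-\operatorname{tr}Y^2S.$$
For $Y=\xi\xi^\top-I$ we have $\mathbb E(\operatorname{tr}YA)^2=2\operatorname{tr}A^2$ and $\mathbb EY^2=(q+1)I$. Therefore
$$\frac{\mathcal A\phi_B}{\phi_B}\Big|_{B=I}=\tfrac14\operatorname{tr}[(S-jI)^2]+\tfrac14jq(q+1)-\tfrac12(q+1)\operatorname{tr}S=P(x).\qquad\square$$

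### 8.2. Reduction to a Markov chain

Let $\mathcal H_l\subset\mathbb R^d$ be the range of $K^l$, and let $q_l=\dim\mathcal H_l$. If $v\perp\mathcal H_{l+1}$, then $\mathbb E\langle v,\varphi(z)\rangle^2=0$ for $z\sim\mathcal N(0,\Sigma^l)$. By continuity, $\langle v,\varphi(z)\rangle$ vanishes on the whole support of this law. Thus
$$\varphi(\mathcal H_l+\sigma_b\mathbb R\mathbf 1)\subset\mathcal H_{l+1}.\tag{5}$$

Let $A^l$ be the $N_l\times d$ matrix with columns $\alpha^l(x_j)$, and put
$$Y^l=\frac{W^lA^{l-1}}{\sqrt{N_{l-1}}},\qquad G^l=\frac{c_l}{N_{l-1}}(A^{l-1})^\top A^{l-1},\qquad B^l=\frac1{N_l}(Y^l)^\top Y^l.$$
The rows of $A^0=X$ lie in $\mathcal H_1$, and the rows of $Y^l$ are linear combinations of those of $A^{l-1}$. By (5) and induction, the rows of $A^{l-1}$ and $Y^l$ lie in $\mathcal H_l$ at every finite width.

We may therefore regard $G^l$, $B^l$ and $K^l$ as matrices on $\mathcal H_l\cong\mathbb R^{q_l}$, where **$K^l$ is positive definite**. This is why no invertibility hypothesis is needed. If $q_l=0$, the corresponding steps below are trivial.

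Differentiating the Gaussian density on $\mathcal H_l$ shows that $\Psi_l$, the covariance of $\Gamma$, and $F_l$ are smooth near $K^l$. The bounds on the derivatives of $F_l$ are uniform in $\chi$. In particular, both sums in Theorem 4.2 are $O(\varepsilon)$.

Set $(\nu_l,n_l)=(N_{l-1},N_l)$ for $l<L$, and $(\nu_L,n_L)=(N_L,N_{L-1})$. Each $n_l$ is a hidden width. Let $R^l$ and $t_l$ be given by Lemma 8.1 for $p^l$ padded to length $\nu_l$. Then
$$t_l=\delta_l+\frac1{m_l}-\frac1{\nu_l},\qquad\text{so}\qquad\delta_l\le t_l\le\varepsilon.\tag{6}$$

**Lemma 8.3.** *The sequence $G^1=K^1,B^1,G^2,\dots,B^{L-1},G^L,\mathbf f$ is a Markov chain. Its transitions can be realized with fresh independent randomness as*
$$B^l=(G^l)^{1/2}R^l_{[q_l]}(G^l)^{1/2},\tag{7}$$
$$G^{l+1}=\frac1{N_l}\sum_{i\le N_l}h_l(y_i+b^l_i\mathbf 1),\tag{8}$$
$$\mathbf f=(R^L_{[k]})^{1/2}\,T\,(G^L)^{1/2}+b\mathbf 1^\top.\tag{9}$$
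*In (8), the $y_i$ are the rows of $\sqrt{N_l}\,Q(B^l)^{1/2}$, where $Q$ consists of $q_l$ columns of a Haar matrix in $O(N_l)$. In (9), $T$ is $\sqrt{N_{L-1}}$ times the $k\times q_L$ corner of a Haar matrix in $O(N_{L-1})$.*

*Proof.* We have $q_l\le N_{l-1}$; for $l=1$ this holds because $q_1=\operatorname{rank}X$. Polar decomposition gives $\sqrt{c_l/N_{l-1}}\,A^{l-1}=O(G^l)^{1/2}$, where $O$ has $q_l$ orthonormal columns. Write $\widehat W=W^l/\sqrt{c_l}$. By right invariance, given the earlier layers, $Y^l$ has the law of the first $q_l$ columns of $\widehat W$ multiplied by $(G^l)^{1/2}$.

For $l<L$, the matrix $\widehat W^\top\widehat W/N_l$ has the law of $R^l$, which gives (7). Multiplying $Y^l$ on the left by an independent Haar matrix changes neither $B^l$ nor the conditional law of $Y^l$. Polar decomposition of $Y^l$ then gives (8).

For $l=L$, the matrix $\widehat W\widehat W^\top/N_{L-1}$ has the law of $R^L$. Apply the same Haar argument on the right to the first $k$ rows of $\widehat W$. These rows have the law of $\sqrt{N_{L-1}}(R^L_{[k]})^{1/2}$ times $k$ rows of an independent Haar matrix. This gives (9). $\square$

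By Lemma 8.1, the moment bound for $\sqrt\nu\,v_1$ in its proof, and Jensen's inequality in (8), every fixed moment of $|G^l|$ and $|B^l|$ is $O(1)$.

Now expand $\mathbb E[|G^{l+1}-\Psi_l(B^l)|^2\mid B^l]$ as a double sum over rows. The off-diagonal terms would vanish for independent Gaussian rows. By (3) with $j=2$, each is at most $C(1+|B^l|)^C/N_l$ in absolute value. Each diagonal term is at most $C(1+|B^l|)^C$. Hence
$$\mathbb E|G^{l+1}-\Psi_l(B^l)|^2\le C/N_l.\tag{10}$$

### 8.3. A single layer

Call a Borel function $F$ of positive semidefinite matrices on $\mathcal H_l$ *regular* if it has two properties:

- it is bounded everywhere;
- it is $C^3$, with bounded derivatives, on a ball around $K^l$.

The error terms below depend on $F$ only through these bounds and the radius of the ball. For $B$ in the ball of half that radius, and for **every** $\Delta$ with $B+\Delta\ge0$,
$$\big|F(B+\Delta)-F(B)-DF(B)[\Delta]-\tfrac12D^2F(B)[\Delta,\Delta]\big|\le C|\Delta|^3.\tag{11}$$
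For small $\Delta$ this is Taylor's theorem. Otherwise each term on the left is $O(|\Delta|^3)$.

**Lemma 8.4.** *Let $F$ be regular. Uniformly for $B$ in a small ball around $K^l$, where $l<L$ in (12)–(13) and $l=L$ in (14),*
$$\mathbb E[F(B^l)\mid G^l=B]=F(B)+w(\nu_l)t_l\Big(\mathcal A-\frac{\mathcal E}{\nu_l}\Big)F(B)+O(\varepsilon^{3/2}),\tag{12}$$
$$\mathbb E[F(G^{l+1})\mid B^l=B]=F(\Psi_l(B))+\frac{\mathcal B_lF(B)-\mathcal A(F\circ\Psi_l)(B)}{N_l}+O(\varepsilon^{3/2}),\tag{13}$$
$$\mathbb E[\chi(\mathbf f)\mid G^L=B]=F_L(B)+\Big[w(\nu_L)t_L\Big(\mathcal A-\frac{\mathcal E}{\nu_L}\Big)-\frac{\mathcal A}{n_L}\Big]F_L(B)+O(\varepsilon^{3/2}).\tag{14}$$

*Proof of (12).* Let $\Delta=B^{1/2}(R^l_{[q_l]}-I)B^{1/2}$. Lemma 8.1 gives $\mathbb E\Delta=0$, $\mathbb E|\Delta|^3=O(t_l^{3/2})$ and
$$\mathbb E\Delta^{\otimes2}=w(\nu_l)t_l\Big(\mathbb E(\xi\xi^\top-B)^{\otimes2}-\frac2{\nu_l}B^{\otimes2}\Big).$$
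Insert these in (11).

*Proof of (13).* Write $n=N_l$ and $\Delta=G^{l+1}-\Psi_l(B)$. Fix a symmetric $A$ with $|A|=1$, and put
$$\zeta_i=\langle A,\,h_l(y_i+b^l_i\mathbf 1)-\Psi_l(B)\rangle,\qquad g(B')=\langle A,\,\Psi_l(B')-\Psi_l(B)\rangle .$$
The $\zeta_i$ are exchangeable, $\langle A,\Delta\rangle=n^{-1}\sum_i\zeta_i$, and $g(B)=0$. Average over the biases and apply (3)–(4) to $j\le4$ rows. This gives
$$\mathbb E\zeta_1\cdots\zeta_j=-n^{-1}\mathcal A(g^j)(B)+O(n^{-2}).$$
With $Y=\xi\xi^\top-B$, we have $\mathcal A(g^2)(B)=\mathbb E(Dg(B)[Y])^2$ and $\mathcal A(g^4)(B)=0$. Formula (3) also gives
$$\mathbb E\zeta_1^2=\mathbb E\langle A,\Gamma\rangle^2+O(n^{-1}),\qquad\mathbb E\zeta_1^2\zeta_2\zeta_3=O(n^{-1}),\qquad\mathbb E\zeta_1^4=O(1).$$

In $\mathbb E(\sum_i\zeta_i)^4$, the terms with four, three, and at most two distinct indices therefore each total $O(n^2)$. Since $A$ is arbitrary, we obtain $\mathbb E|\Delta|^4=O(n^{-2})$, together with
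$$\mathbb E\Delta=-\frac{\mathcal A\Psi_l(B)}n+O(n^{-2}),\qquad \mathbb E\Delta^{\otimes2}=\frac{\mathbb E\Gamma^{\otimes2}-\mathbb E(D\Psi_l(B)[Y])^{\otimes2}}n+O(n^{-2}).$$
Now apply (11) at $\Psi_l(B)$, and use the chain rule
$$\mathcal A(F\circ\Psi_l)=DF[\mathcal A\Psi_l]+\tfrac12\mathbb E\,D^2F\big[D\Psi_l[Y],D\Psi_l[Y]\big].$$

*Proof of (14).* Put $u(y)=\mathbb E\chi(y+b\mathbf 1^\top)$ and $\Phi(R,B)=\mathbb Eu(R^{1/2}\Xi B^{1/2})$. This is the integral of a bounded function against $\mathcal N(0,R\otimes B)$. So $\Phi$ is smooth near $(I,K^L)$, uniformly in $\chi$, and $\Phi(I,B)=F_L(B)$. Subscripts on operators will indicate the variable on which they act.

By (9), (3) and (4), the expectation of $\chi(\mathbf f)$ given $G^L=B$ and $R^L_{[k]}=R$ is
$$\Phi(R,B)-n_L^{-1}\mathcal A_B\Phi(R,B)+O(n_L^{-2}),$$
uniformly in $R\ge0$. The function $\mathcal A_B\Phi(R,B)$ is bounded, by (4), and is Lipschitz in $R$ near $I$. Its mean over $R$ is thus $\mathcal AF_L(B)+O(\sqrt{t_L})$. As in the proof of (12),
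$$\mathbb E\Phi(R^L_{[k]},B)=F_L(B)+w(\nu_L)t_L\Big(\mathcal A_R-\frac{\mathcal E_R}{\nu_L}\Big)\Phi(I,B)+O(t_L^{3/2}).$$

It remains to replace derivatives in $R$ by derivatives in $B$. Since $\Phi(sI,B)=\Phi(I,sB)$, we have $\mathcal E_R\Phi(I,B)=\mathcal EF_L(B)$. The polynomial $P$ is unchanged by transposition, so (4) applies to columns as well as rows. Hence
$$\mathcal A_R\Phi(I,B)=\mathbb E[u(\Xi B^{1/2})P(\Xi)]=\mathcal AF_L(B).\qquad\square$$

### 8.4. Induction over the layers

*Proof of Theorem 4.2.* Let $Z$ be one of $G^1,B^1,\dots,G^L$, and let $K$ be the kernel with the same index. We claim that every regular $F$ satisfies
$$\mathbb EF(Z)=F(K)+\Lambda_ZF+O(\varepsilon^{3/2}),\tag{15}$$
where $\Lambda_ZF$ is linear in $(DF(K),D^2F(K))$ with coefficients $O(\varepsilon)$. This holds for $G^1$ with $\Lambda_{G^1}=0$.

Assume (15) for $Z$, and let $\mathcal O$ be a fixed small ball around $K$. Apply (15) to the regular functions $\mathbf 1_{\mathcal O^c}$ and $\min(|\cdot-K|^2,1)$. This gives
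$$\mathbb P(Z\notin\mathcal O)=O(\varepsilon^{3/2}),\qquad\mathbb E\min(|Z-K|,1)=O(\varepsilon^{1/2}).$$

On $\mathcal O$, each conditional expectation in Lemma 8.4 has the form $F^\circ(B)+e(B)+O(\varepsilon^{3/2})$. Here $F^\circ\mathbf 1_{\mathcal O}$ is regular, and both $e$ and its Lipschitz constant are $O(\varepsilon)$. Outside $\mathcal O$, the conditional expectation is bounded. Its mean over $Z$ is therefore
$$F^\circ(K)+\Lambda_ZF^\circ+e(K)+O(\varepsilon^{3/2}).$$
With (12) and (13), this proves (15) for the next state of the chain.

Apply the same argument to (14), and add up the terms $e(K)$ from all the steps. We obtain the stated expansion with $\mathcal D_l$ replaced by
$$\widetilde{\mathcal D}_l=w(\nu_l)t_l\Big(\mathcal A-\frac{\mathcal E}{\nu_l}\Big)-\frac{\mathcal A}{n_l}.$$
If $\nu_l\le n_l$, then $\widetilde{\mathcal D}_l=\mathcal D_l$. If $\nu_l>n_l$, then $1/\nu_l<1/n_l\le\varepsilon$, so $w(\nu_l)$ and $w(n_l)$ are $1+O(\varepsilon)$. By (6), both operators then equal $(\delta_l-1/\nu_l)\mathcal A$ up to coefficients $O(\varepsilon^2)$. Since $\varepsilon\le2L$, the remainder absorbs this difference. $\square$

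*Proof of Theorem 4.1(i).* Conditionally on the profiles, Theorem 4.2 gives $|\mathbb E\chi(\mathbf f)-\mathbb E\chi(\mathbf g)|\le C\varepsilon$. Average over the profiles and take the supremum over $\chi$. $\square$

**Remark 8.5.** The proof also applies to weights with i.i.d. $\mathcal N(0,c_l)$ entries. In that case the rows of $Y^l$ are i.i.d. $\mathcal N(0,G^l)$ given $G^l$. Step (12) disappears, as do the terms containing $\mathcal A$ or $\mathcal E$ in (13) and (14). So Theorem 4.2 holds with $\mathcal D_l=0$ and $\varepsilon=\eta$. For function values, this removes the invertibility and differentiability hypotheses from the total variation bound of [7, Theorem 5].

## 9. Lower bounds

Passing to a marginal does not increase total variation, so we take $d=k=1$. Since $x_1\ne0$ and $\psi'>0$, every $K^l$ is positive. We use the test function
$$\chi(y)=\cos2y-2e^{-\Sigma^L}\cos(\sqrt2\,y)+e^{-2\Sigma^L}.$$
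It satisfies $|\chi|\le4$ and $\mathbb E\chi(\sqrt v\,\gamma)=(e^{-v}-e^{-\Sigma^L})^2$ for $v\ge0$. In particular, $\mathbb E\chi(\mathbf g)=0$. As $\chi$ does not depend on the profiles, lower bounds for $\mathbb E\chi(\mathbf f)$ can be averaged over random profiles.

*Proof of Theorem 4.1(ii).* It suffices to show that
$$\mathbb E\chi(\mathbf f)\ge c\delta-C\eta.\tag{16}$$
Write $\rho(x)=\min(x^2,1)$. We show that each spectrum creates a deviation from the limiting kernel, and that later layers retain a fixed fraction of it.

*The spectral step.* Fix $x\ge0$ and put $Y=xR^l_{11}-K^l$. By Lemma 8.1, the variance $v$ of $R^l_{11}$ lies in $[2t_l/3,2]$, and $\mathbb E(R^l_{11}-1)^4\le135v^2$. Hence
$$\mathbb EY^2=(x-K^l)^2+x^2v\ge c\big((x-K^l)^2+t_l\big),\qquad\mathbb EY^4\le C(\mathbb EY^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Y^2\ge\frac12\mathbb EY^2)\ge c$. So $\mathbb E\rho(Y)\ge c(\rho(x-K^l)+t_l)$.

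Put $Z^l=R^l_{11}G^l$, which equals $B^l$ for $l<L$. By independence and (6),
$$\mathbb E\rho(Z^l-K^l)\ge c\big(\mathbb E\rho(G^l-K^l)+\delta_l\big).\tag{17}$$

*The activation step.* The map $\Psi_l(B)=c_{l+1}\psi(B+\sigma_b^2)$ is strictly increasing and has positive derivative at $K^l$. Thus $\rho(\Psi_l(B)-K^{l+1})\ge c\rho(B-K^l)$ for all $B\ge0$. Using $\rho(x+y)\le2\rho(x)+2\rho(y)$ and (10), we get
$$\mathbb E\rho(G^{l+1}-K^{l+1})\ge c\,\mathbb E\rho(Z^l-K^l)-C\eta.\tag{18}$$

*The output.* Iterating (17) and (18) gives $\mathbb E\rho(Z^L-K^L)\ge c\delta-C\eta$. By (9) and (3),
$$\mathbb E\chi(\mathbf f)=e^{-2\sigma_b^2}\,\mathbb E\big(e^{-Z^L}-e^{-K^L}\big)^2+O(\eta)\ge c\,\mathbb E\rho(Z^L-K^L)-C\eta .$$
This proves (16). $\square$

*Proof of Theorem 4.1(iii).* For ReLU, $\Psi_l(B)=c_{l+1}(B+\sigma_b^2)/2$ is affine. For our test function, $F_L''(K^L)=2e^{-2\Sigma^L}>0$. So the constants $a_l=(K^l)^2F_l''(K^l)$ are positive, and
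$$a_l=(K^l/\Sigma^l)^2a_{l+1}\le a_{l+1}\qquad(l<L).$$
Moreover, $\mathcal AF_l(K^l)=\mathcal EF_l(K^l)=a_l$. Since $\mathbb E\varphi(\gamma)^4=6\psi(1)^2$, we also have $\mathcal B_lF_{l+1}(K^l)=\frac52a_{l+1}$. Theorem 4.2 now gives
$$\mathbb E\chi(\mathbf f)=\sum_{l=1}^La_l\Big(\frac{m_l\delta_l}{m_l+2}-\frac1{M_l}\Big)+\frac52\sum_{l<L}\frac{a_{l+1}}{N_l}+O(\varepsilon^{3/2}).$$

We have $a_1/M_1\le a_2/N_1$, and $a_l/M_l\le a_l/N_{l-1}$ for $l\ge2$. The negative terms therefore total at most $2\sum_{l<L}a_{l+1}/N_l$ in absolute value. Consequently $\mathbb E\chi(\mathbf f)\ge c\varepsilon$ whenever $\varepsilon\le\varepsilon_0$, for a constant $\varepsilon_0>0$.

If $\varepsilon>\varepsilon_0$ and $\eta$ is below a small enough constant, the same bound follows from (16). Average over the profiles and combine with part (i). $\square$

## 10. Limit laws and the stable rank criterion

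*Proof of Theorem 4.3.* By Skorokhod representation and conditioning, we may assume that the profiles are deterministic and converge in $\ell^2$. The matrices $R^1$ and $R^L$ have fixed size, so they converge in law to $R^1_\infty$ and $R^L_\infty$.

Let $1<l<L$, and write $q=q_l$ and $\nu=\nu_l$. Take i.i.d. $\xi_a\sim\mathcal N(0,I_q)$ and set $S_\nu=\nu^{-1}\sum_{a\le\nu}\xi_a\xi_a^\top$. The vectors $(\nu S_\nu)^{-1/2}\xi_a$, for $a\le\nu$, form the rows of a uniformly distributed $\nu\times q$ matrix with orthonormal columns. Hence $R^l_{[q]}$ has the law of
$$S_\nu^{-1/2}\Big(I+\sum_ap^l_a(\xi_a\xi_a^\top-I)\Big)S_\nu^{-1/2}.$$
We have $S_\nu\to I$ almost surely. Replacing $p^l$ by $\pi^l$ changes the sum by $O(|p^l-\pi^l|)$ in $L^2$. So $R^l_{[q]}$ converges in law to the compression of $R^l_\infty$ to $\mathcal H_l$.

By (10), $G^{l+1}-\Psi_l(B^l)\to0$ in probability. By (3), $T$ converges in law to $\Xi$. The maps $\Psi_l$ and $B\mapsto B^{1/2}$ are continuous on the closed positive semidefinite cone. The theorem follows by induction along (7)–(9), using independence and the continuous mapping theorem. $\square$

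*Proof of Theorem 4.1(iv).* Part (i) and the bound $\delta_l\le\theta_l$ show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. Pass to a subsequence along which $\theta_j\to\theta>0$ for some $j$ and all profiles converge in law. Apply Theorem 4.3 with $d=k=1$. The limit of $f_1(x_1)$ has the law of $\sqrt{Z+\sigma_b^2}\,\gamma$, with $Z$ independent of $\gamma$. The variable $Z$ is obtained from $K^1>0$ by alternately multiplying by an independent factor and applying a map $\Psi_l$.

Condition on the limiting profiles. In an inner layer the factor is
$$1-\sum_a\pi^l_a+\sum_a\pi^l_a\gamma_a^2,$$
with i.i.d. standard normal $\gamma_a$. In an outer layer it is $\nu_l\sum_a\pi^l_av_a^2$, with $v$ uniform on the unit sphere of $\mathbb R^{\nu_l}$. All these factors are positive almost surely.

The factor of layer $j$ has no atoms. If the layer is inner, the factor contains the independent summand $\theta\gamma_1^2$. If it is outer, then $\pi_1^j=1/\nu_j+\theta$, so the factor is a nonconstant quadratic form on the sphere.

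A product of independent positive variables has no atoms if one of them has none. Each $\Psi_l$ is positive, analytic and nonconstant on $(0,\infty)$. Its level sets are therefore countable, and it also preserves the absence of atoms. It follows that $Z$ has no atoms.

The limit has characteristic function $s\mapsto\mathbb Ee^{-s^2(Z+\sigma_b^2)/2}$. By uniqueness of Laplace transforms, this is Gaussian only if $Z$ is constant. So (c) fails. $\square$
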